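# ℓ₁ minimisation with auxiliary columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can protect $\ell_1$ minimisation against noise of unknown size by appending auxiliary columns to the matrix used for decoding. For every matrix with a suitable restricted isometry property and every number $s$ of columns, we determine the best noise constant obtainable in this way. Up to a constant factor it is the $s$-th Kolmogorov width of the Euclidean ball in a norm introduced by Wojtaszczyk [17]. In particular, one never needs more auxiliary columns than there are measurements. Under the weaker condition which suffices for noiseless recovery, exponentially many may be needed.

## 1 Introduction

Let $\Phi$ be a real $d\times N$ matrix with columns $\phi_j$, and let $2\le 2k\le N$. We wish to recover $x\in\mathbb R^N$ from $\Phi x+e$, knowing nothing about $e$. Write $\Sigma_k$ for the $k$-sparse vectors and $\sigma_k^1(x)$ for the $\ell_1$ distance from $x$ to $\Sigma_k$. As is customary [6, Chapter 11], we control the $\ell_2$ and $\ell_1$ errors together, using the norm
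$$\|v\|_{(k)}=\max(\|v\|_2,\ k^{-1/2}\|v\|_1).$$
Let $\delta=\delta_k$ and $\theta=\theta_{k,k}$ be the least constants such that
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2,\qquad |\langle\Phi x,\Phi x'\rangle|\le\theta\|x\|_2\|x'\|_2$$
for all disjointly supported $x,x'\in\Sigma_k$. Both are at most $\delta_{2k}$. For unit columns with coherence $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ we have $\delta\le(k-1)\mu$ and $\theta\le k\mu$.

Cai and Zhang [3] showed that $\delta+\theta<1$ is the sharp condition for noiseless recovery by $\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}$. To describe the effect of noise, Wojtaszczyk introduced
$$\|y\|_\Phi=\max\big(\|y\|_2,\ k^{-1/2}\inf\{\|z\|_1:\Phi z=y\}\big),\tag{1}$$
which we take to be infinite off the range of $\Phi$. He proved the following.

**Theorem 1.1** ([17]). *If $\Phi$ is onto and $\delta_{2k}$ is sufficiently small, then for all $x$ and $e$*
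$$\|\Delta_1(\Phi x+e)-x\|_2\le C\big(k^{-1/2}\sigma_k^1(x)+\|e\|_\Phi\big).$$

The bound $\|e\|_\Phi\le C\|e\|_2$, called the quotient property, holds for certain random matrices [6, 9] but fails in general [2, 17]. The remedy proposed in [16, 17] keeps the measurements and decodes with a larger matrix $[\Phi,\Psi]$:
$$\Delta_\Psi(y)=\hat x,\qquad(\hat x,\hat w)\in\operatorname{Argmin}\{\|z\|_1+\|w\|_1:\ \Phi z+\Psi w=y\}.\tag{2}$$
All our statements hold for every choice of minimiser. The closest earlier results are these.

- For $k\sim d/\log N$, about $N$ Gaussian columns suffice [16]. They make no use of the noise that $\Phi$ itself can absorb, and [17] points out that this is wasteful.
- The "noise collector" of Moscoso, Novikov, Papanicolaou and Tsogka uses exponentially many columns for arbitrary noise [12]. With $d^\beta$ weighted columns, $\beta>1$, it recovers supports under random noise [13]. Orthonormal columns are used against sparse noise in [10].
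- The square-root LASSO [1, 15] needs no noise estimate, but it corresponds to appending a whole sphere of columns. The least absolute deviation LASSO corresponds to a multiple of the identity, and requires a null space property that is robust relative to the $\ell_1$ norm of the noise [15].

This suggests two questions.

1. For a given $\Phi$ and a given budget of $s$ columns, how robust can (2) be made?
2. Is the condition $\delta+\theta<1$ enough for a small budget to work?

Let $\kappa_s(\Phi)$ be the infimum of those $\kappa$ for which some $\Psi$ with at most $s$ columns gives
$$\|\Delta_\Psi(\Phi x+e)-x\|_{(k)}\le\kappa\|e\|_2\qquad(x\in\Sigma_k,\ e\in\mathbb R^d).$$
For a subspace $E\subset\mathbb R^d$ put $\operatorname{dist}_\Phi(e,E)=\inf_{f\in E}\|e-f\|_\Phi$, and define the Kolmogorov width
$$\mathbf w_s(\Phi)=\inf_{\dim E\le s}\ \sup_{\|e\|_2\le1}\operatorname{dist}_\Phi(e,E).\tag{3}$$
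Our answers are as follows.

1. If $\delta+3\theta\le1-\epsilon$, then
$$\tfrac13\mathbf w_s(\Phi)\le\kappa_s(\Phi)\le C\,\mathbf w_s(\Phi)\quad(0\le s<d),\qquad\kappa_d(\Phi)\le C,\tag{4}$$
where $C$ depends only on $\epsilon$ (Theorem 2.6). This covers $\delta_{2k}<1/4$.
2. Under the same condition, all noise in any prescribed subspace of dimension at least $Ck$ is absorbed by a random orthogonal basis of that subspace (Theorem 2.5). For this statement the conditions $\delta+3\theta<1$ and $\mu<1/(4k-1)$ are sharp for every $k$ (Theorem 3.2(a)).
3. If only $\delta+\theta\le1-\epsilon$, then (4) still holds when $d\ge Ck\log(N/k)$. Without this oversampling, $\exp(cd)$ columns may be necessary, whatever their lengths and directions (Theorem 3.2(b)).

The case $s=0$ of (4) is the known theory of the quotient property. For very small $\delta_{2k}$, the case $s=d$ can also be deduced from [15] by a random rotation and a union bound over supports. That argument is unavailable when $s$ is much smaller than $k\log(N/k)$. We replace it by Lemma 2.4, in which $N$ does not appear.

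## 2 General estimates

Throughout this section $\delta+\theta\le1-\epsilon$ with $\epsilon>0$. Unless stated otherwise, constants depend only on $\epsilon$. We write $\mathbb S(E)$ for the unit sphere of $E$ and integrate over it with respect to the uniform probability measure. Distances without a subscript are Euclidean. Put
$$F(y)=\max\{\langle y,\Phi x\rangle:\ x\in\Sigma_k,\ \|x\|_2\le1\}.$$
This is a seminorm, and $F(y)\le\sqrt2\|y\|_2$.

For $v\in\mathbb R^N$ let $S$ index its $k$ largest coordinates in absolute value, and set
$$a=\|v_S\|_2,\qquad b=k^{-1/2}\|v_{S^c}\|_1,\qquad M=\max(a,b).$$
Define the symmetric cones
$$\Gamma=\{v:\ b\le(1+\epsilon/4)a\},\qquad\mathcal C=\Phi(\Gamma),$$
and define $t>0$ by $2t^2=1-\delta-\theta-\epsilon/4$. Note that $3\epsilon/8\le t^2\le1/2$.

**Lemma 2.1.** *For $v\in\Gamma$ we have*
$$\|v\|_{(k)}\le2M\le\tfrac4\epsilon\|\Phi v\|_2,\qquad F(\Phi v)\ge t\|\Phi v\|_2.\tag{5}$$
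*For every $v\in\mathbb R^N$ we have*
$$\tfrac13\|\Phi v\|_\Phi\le\|v\|_{(k)}\le\tfrac4\epsilon\max(\|\Phi v\|_2,\ k^{-1/2}\|v\|_1).\tag{6}$$

*Proof.* We use the polytope decomposition of [4]. The vector $v_{S^c}$ lies in
$$\{u\in\mathbb R^{S^c}:\ \|u\|_\infty\le M/\sqrt k,\ \|u\|_1\le\sqrt kM\},$$
whose extreme points are $k$-sparse and have length at most $M$. Hence
$$\|v\|_{(k)}\le2M,\qquad\langle y,\Phi v\rangle\le2MF(y),\qquad(1-\delta)a\le\theta M+F(\Phi v).\tag{7}$$
The last inequality comes from $\|\Phi v_S\|_2^2=\langle\Phi v_S,\Phi v\rangle-\langle\Phi v_S,\Phi v_{S^c}\rangle$.

On $\Gamma$ we have $a\ge(1-\epsilon/4)M$, so $2t^2M\le F(\Phi v)\le\sqrt2\|\Phi v\|_2$. This gives the first part of (5). The second follows from $\|\Phi v\|_2^2\le2MF(\Phi v)\le F(\Phi v)^2/t^2$.

For any $v$, (7) gives $\|\Phi v\|_2\le2\sqrt2M\le3\|v\|_{(k)}$, and so the left side of (6). The right side follows from (5) on $\Gamma$, and from $M=b$ off $\Gamma$. □

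The right side of (6) is a version of [17, Proposition 2.2]. Let $U$ be a linear isometry of $\mathbb R^s$ onto $E\subset\mathbb R^d$. We call it *$L$-spread* if
$$Uw\in\mathcal C\quad\Longrightarrow\quad\sqrt s\,\|w\|_2\le L\|w\|_1.$$

**Proposition 2.2.** *Let $U$ be $L$-spread and let $\Psi=\frac{\epsilon}{4L}\sqrt{s/k}\,U$. Then for all $x\in\mathbb R^N$ and $e\in\mathbb R^d$*
$$\|\Delta_\Psi(\Phi x+e)-x\|_{(k)}\le C\big(k^{-1/2}\sigma_k^1(x)+\|e\|_2+\operatorname{dist}_\Phi(e,E)\big),\tag{8}$$
*where $C$ depends only on $\epsilon$ and $L$.*

*Proof.* Put $\rho=(1+\epsilon/4)^{-1}$. We claim that $\Phi v+\Psi w=0$ implies
$$\sqrt k\,\|v_S\|_2\le\rho(\|v_{S^c}\|_1+\|w\|_1).\tag{9}$$
For $v\notin\Gamma$ this follows from the definition of $\Gamma$. For $v\in\Gamma$ we have $Uw\in\mathcal C$, and (5) gives $a\le\frac2\epsilon\|\Psi w\|_2\le\frac12k^{-1/2}\|w\|_1$. This proves the claim.

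The rest follows the usual pattern for the quotient property. Assume that $D=\operatorname{dist}_\Phi(e,E)$ is finite. By (6) we can write $e=\Phi z+f$ with $f\in E$, $\|z\|_{(k)}\le4D/\epsilon$ and $\|f\|_2\le\|e\|_2+D$. Moreover $f=\Psi w_0$ with $\|w_0\|_1\le\frac{4L}\epsilon\sqrt k\|f\|_2$.

Let $(\hat x,\hat w)$ be a minimiser, and put $v=\hat x-x-z$ and $w=\hat w-w_0$. Then $\Phi v+\Psi w=0$. Let $T$ index the $k$ largest coordinates of $x$. Comparing $(\hat x,\hat w)$ with the feasible pair $(x+z,w_0)$ gives
$$B:=\|v_{T^c}\|_1+\|w\|_1\le\|v_T\|_1+2\big(\sigma_k^1(x)+\|z\|_1+\|w_0\|_1\big).$$
By (9), $\|v_T\|_1\le\sqrt k\|v_S\|_2\le\rho B$. Thus
$$B\le\frac2{1-\rho}\big(\sigma_k^1(x)+\|z\|_1+\|w_0\|_1\big).$$
Both $a$ and $b$ are at most $B/\sqrt k$, so $\|v\|_{(k)}\le2B/\sqrt k$. Since $\hat x-x=v+z$, we obtain (8). □

To find spread isometries we use the averages
$$\alpha(E)=\int_{\mathbb S(E)}\operatorname{dist}(f,\mathcal C\cap E)\,df,\qquad\beta(E)=\int_{\mathbb S(E)}\operatorname{dist}(f,\mathcal C)\,df.$$
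The function $t\|f\|_2-F(f)$ is $3$-Lipschitz and, by (5), nonpositive on $\mathcal C$. Therefore
$$\alpha(E)\ge\beta(E)\ge\frac13\Big(t-\int_{\mathbb S(E)}F\Big).\tag{10}$$
The next lemma is an argument of Kashin's type [8].

**Lemma 2.3.** *For every $\eta\in(0,1)$ there is $L=L(\eta)$ with the following property. If $\dim E=s$ and $\alpha(E)\ge\eta$, then a uniformly random isometry onto $E$ is $L$-spread with probability at least $1-\exp(-c\eta^2s)$. Here $c>0$ is absolute.*

*Proof.* We need $U(W)\cap\mathcal C=\emptyset$, where $W=\{w:\|w\|_2=1,\ \|w\|_1<\sqrt s/L\}$. We may assume $s>L^2$, since otherwise $W$ is empty.

Put $m=\lceil64s/(L\eta)^2\rceil\le65s/(L\eta)^2$. Every $w\in W$ is within $\|w\|_1/\sqrt m\le\eta/8$ of an $m$-sparse vector in the unit ball. So $W$ is covered by $\binom sm(17/\eta)^m$ balls of radius $\eta/4$, and it contains an $\eta/2$-net of at most this size.

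For fixed $w\in W$, concentration on the sphere gives
$$\mathbb P\{\operatorname{dist}(Uw,\mathcal C\cap E)\le\eta/2\}\le2\exp(-4c\eta^2s)$$
for an absolute $c>0$. If $L$ is large in terms of $\eta$, the net has at most $\exp(2c\eta^2s)$ points and $2\le\exp(c\eta^2s)$. A union bound finishes the proof. □

The main step is to bound the average of $F$ on an arbitrary subspace. The idea of decorrelating the maximisers of a Gaussian process by hypercontractivity comes from Chatterjee's work on chaos [5].

**Lemma 2.4.** *For every $\eta>0$ there is $K$, depending only on $\eta$, such that every subspace $E$ with $\dim E\ge Kk$ satisfies*
$$\int_{\mathbb S(E)}F\le\sqrt\theta+\eta.$$

*Proof.* Let $u_1,\dots,u_s$ be an orthonormal basis of $E$, and let $g=\sum g_iu_i$ be standard Gaussian. Choose measurably $x(g)\in\Sigma_k$ with $\|x(g)\|_2\le1$ and $\langle g,\Phi x(g)\rangle=F(g)$. Fix $p,\rho\in(0,1)$.

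We first remove the frequently used coordinates. The set $J=\{j:\mathbb P(x_j(g)\ne0)>p\}$ has at most $k/p$ elements. Hence
$$\mathbb E\langle g,\Phi x(g)_J\rangle\le\Big(\sum_{j\in J}\mathbb E\langle g,\phi_j\rangle^2\Big)^{1/2}\le\sqrt{2k/p}.$$
Put $X=x(g)_{J^c}$ and $m=\mathbb E\langle g,\Phi X\rangle$. Then $\mathbb EF(g)\le m+\sqrt{2k/p}$.

Let $g'=\rho g+\sqrt{1-\rho^2}\,g''$, where $g''$ is an independent copy of $g$, and put $X'=x(g')_{J^c}$. Expand $\Phi X$ in orthonormal Hermite polynomials, with coefficients $Y_\nu\in\mathbb R^d$. Keeping only the terms of degree one gives
$$\mathbb E\langle\Phi X,\Phi X'\rangle=\sum_\nu\rho^{|\nu|}\|Y_\nu\|_2^2\ge\rho\sum_{i=1}^s\big\langle\mathbb E(g_i\Phi X),u_i\big\rangle^2\ge\frac{\rho m^2}s.\tag{11}$$

For an upper bound, put $\Omega=\sum_j|X_j||X'_j|$ and $I=\{j:|X_j|\ge|X_j'|\}$. The vectors $X_I$ and $X'_{I^c}$ have disjoint supports, while $X_{I^c}$ and $X'_I$ have length at most $\sqrt\Omega$. Therefore
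$$\langle\Phi X,\Phi X'\rangle=\langle\Phi X_I,\Phi X'_{I^c}\rangle+\langle\Phi X_I,\Phi X'_I\rangle+\langle\Phi X_{I^c},\Phi X'\rangle\le\theta+4\sqrt\Omega.\tag{12}$$
Nelson's hypercontractive inequality [14] states that $\mathbb E\,h(g)h(g')\le\|h\|_{L^{1+\rho}}^2$. Each $X_j$ is nonzero with probability at most $p$, so Hölder's inequality gives
$$\mathbb E\Omega\le\sum_j\|X_j\|_{L^{1+\rho}}^2\le p^{\frac{1-\rho}{1+\rho}}\sum_j\mathbb EX_j^2\le p^{\frac{1-\rho}{1+\rho}}.$$
Combining this with (11), (12) and $\mathbb E\|g\|_2\ge s/\sqrt{s+1}$, we get
$$\int_{\mathbb S(E)}F=\frac{\mathbb EF(g)}{\mathbb E\|g\|_2}\le\sqrt{1+\frac1s}\left(\sqrt{\frac{\theta+4p^{(1-\rho)/(2+2\rho)}}\rho}+\sqrt{\frac{2k}{ps}}\right).$$
Recall that $\theta\le1$. Choose $\rho$ close to $1$, then $p$ small, and then $K$ large. □

**Theorem 2.5.** *For every $\epsilon>0$ there are $K,\lambda,c,C>0$ with the following property. Suppose that $\delta+3\theta\le1-\epsilon$, and let $E\subset\mathbb R^d$ have dimension $s\ge Kk$. Let $U$ be a uniformly random isometry onto $E$. Then with probability at least $1-\exp(-cs)$, the matrix $\Psi=\lambda\sqrt{s/k}\,U$ satisfies (8) for all $x$ and $e$.*

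*Proof.* Now $t^2\ge\theta+3\epsilon/8$, so $t-\sqrt\theta\ge3\epsilon/16$. Lemma 2.4 with $\eta=\epsilon/16$ and (10) give
$$\alpha(E)\ge\beta(E)\ge\epsilon/24.\tag{13}$$
Apply Lemma 2.3 and Proposition 2.2. □

For $E=\mathbb R^d$ these $d$ columns are drawn without looking at $\Phi$, and the last term of (8) vanishes. If we are allowed to move the subspace, no restriction on its dimension is needed.

**Theorem 2.6.** *For every $\epsilon>0$ there are $K'$ and $C$ with the following property. Suppose that either*

*(i) $\delta+3\theta\le1-\epsilon$, or*

*(ii) $\delta+\theta\le1-\epsilon$ and $d\ge K'k\log(N/k)$.*

*Then for every subspace $E\subset\mathbb R^d$ there is $\Psi$ with at most $\dim E$ columns which satisfies (8) for all $x$ and $e$. Conversely, every $\Psi$ with range $E$ satisfies*
$$\|\Delta_\Psi(\Phi x+e)-x\|_{(k)}\ge\tfrac13\operatorname{dist}_\Phi(e,E)\tag{14}$$
*whenever the left side is defined. Consequently (4) holds.*

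*Proof.* Since $e-\Phi(\hat x-x)$ lies in the range of $\Psi$, (14) follows from (6). Estimates (8) and (14) imply (4), because $\mathbf w_s(\Phi)\ge1$ for $s<d$.

It remains to construct $\Psi$. Let $s=\dim E$. It suffices to find a subspace $E'$ of dimension at most $s$ which admits an $L$-spread isometry with $L=L(\epsilon)$ and satisfies
$$\operatorname{dist}_\Phi(f,E')\le C\|f\|_2\qquad(f\in E).\tag{15}$$
Indeed, (15) gives $\operatorname{dist}_\Phi(e,E')\le C\|e\|_2+(C+1)\operatorname{dist}_\Phi(e,E)$, and we can apply Proposition 2.2 to $E'$. Let $K$ be the constant of Theorem 2.5.

*Case 1: $d<Kk$.* We first bound $N$. By [6, Lemma 10.12], there are at least $(N/4k)^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have size less than $k/2$. We have $\|\Phi v\|_2^2\ge\epsilon\|v\|_2^2$ on $\Sigma_{2k}$. So $\Phi$ maps the normalised indicators of these sets to $\sqrt\epsilon$-separated points in the ball of radius $\sqrt2$. Comparing volumes gives
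$$(N/4k)^{k/2}\le\big(1+2\sqrt{2/\epsilon}\big)^d,$$
and hence $N\le Ck$.

Let $V$ be the span of the eigenvectors of $\Phi\Phi^*$ with eigenvalue less than $t^2$. Put $E'=P_VE$, where $P_V$ is the orthogonal projection. A nonzero $y\in V$ has $F(y)\le\|\Phi^*y\|_2<t\|y\|_2$. Thus $V\cap\mathcal C=\{0\}$, and every isometry onto $E'$ is $1$-spread.

Each $y\in V^\perp$ equals $\Phi z$ for some $z$ with $\|z\|_1\le\sqrt N\|y\|_2/t$, so $\|y\|_\Phi\le C\|y\|_2$. Taking $y=f-P_Vf$ proves (15).

*Case 2: $d\ge Kk$.* Put $\beta_0=\epsilon/24$. We claim that $\beta(\mathbb R^d)\ge\beta_0$. Under (i) this is (13). Under (ii), note that $F$ is the maximum of the $\binom Nk$ functions $\|(\Phi^*y)_S\|_2$ with $\#S=k$. Each is $\sqrt2$-Lipschitz and has spherical mean at most $\sqrt{2k/d}$. By concentration, the mean of $F$ is at most an absolute multiple of $\sqrt{k\log(N/k)/d}$. For large $K'$ this is at most $t/2$, and (10) proves the claim.

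Put $\eta=\beta_0/16$. If $s<32/\beta_0^2$, take $E'=E$, since every isometry is $\sqrt s$-spread. If $\alpha(E)\ge\eta$, take $E'=E$ and use Lemma 2.3. We may therefore assume that $s\ge32/\beta_0^2$ and $\alpha(E)<\eta$. We show that $\Phi$ then absorbs most of $E$ by itself. Define
$$h(\xi)=\max\{\langle\xi,y\rangle:\ y\in E,\ \|y\|_\Phi\le1\},\qquad Z=\{\xi\in\mathbb S(E):\ h(\xi)\le\epsilon\eta/8\}.$$
In computing the distance from $f\in\mathbb S(E)$ to $\mathcal C\cap E$, only points of length at most $2$ matter. By (5) these have $\|\cdot\|_\Phi$-norm at most $8/\epsilon$. Hence
$$\langle\xi,f\rangle\le\operatorname{dist}(f,\mathcal C\cap E)+\eta\qquad(\xi\in Z).$$
For a standard Gaussian $g$ in $E$ this gives $\mathbb E\sup_{\xi\in Z}\langle\xi,g\rangle\le2\eta\sqrt s$.

Gordon's inequality [7] says that, for nonempty $Z$, a standard Gaussian map $A:E\to\mathbb R^m$ satisfies
$$\mathbb E\min_{\xi\in Z}\|A\xi\|_2\ge\frac m{\sqrt{m+1}}-\mathbb E\sup_{\xi\in Z}\langle\xi,g\rangle.$$
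The right side is positive for $m=\lfloor8\eta^2s\rfloor+1$, and $m\le\beta_0^2s/16$. So there is a subspace $E_0\subset E$ of dimension $m_0\le m$ such that $E\cap E_0^\perp$ misses $Z$. (If $Z$ is empty, take $E_0=\{0\}$.) By separation, the orthogonal projection of $\{y\in E:\|y\|_\Phi\le1\}$ onto $E\cap E_0^\perp$ contains the ball of radius $\epsilon\eta/8$ in that space. Thus (15) holds for every $E'\supset E_0$.

We use the remaining $s-m_0$ dimensions to move away from $\mathcal C$. Averaging over subspaces gives an $s$-dimensional $G\subset\mathbb R^d$ with $\beta(G)\ge\beta_0$. Choose $G_0\subset G\cap E_0^\perp$ of dimension $s-m_0$, and put $E'=E_0\oplus G_0$. An isometry from $G$ onto $E'$ which is the identity on $G_0$ moves points of $\mathbb S(G)$ by at most $2\sqrt{m_0/s}\le\beta_0/2$ on average. Hence $\alpha(E')\ge\beta(E')\ge\beta_0/2$, and Lemma 2.3 applies. □

## 3 Examples and comments

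**Examples.** The non-robust matrix of [17, Section 3] is obtained by attaching the $k$ rows $\gamma[I_k,0]$ to a matrix whose last $N-k$ columns have the quotient property. Assume that its isometry constants are small enough for Theorem 2.6. Taking for $E$ the span of the new coordinates shows that $\mathbf w_k\le C$.

Any subspace $E$ of dimension less than $k$ is orthogonal to some unit vector $\xi$ in that span. If $\xi-\Phi z\in E$, then $1=\langle\xi,\Phi z\rangle\le\gamma\|z\|_2$. So $\mathbf w_{k-1}\ge c/\gamma$ by (6). As $\gamma\to0$, exactly $k$ columns are needed for a bounded noise constant.

Next let $\Phi$ have independent symmetric entries $\pm d^{-1/2}$. Assume that $N\ge C_0d$ and $k=\lfloor c_0d/\log(N/d)\rfloor\ge\log d$, for suitable absolute constants. With probability at least $1-C\exp(-cd)$ we have $\delta_{2k}\le1/5$ and
$$\|y\|_\Phi\le C\max\big(\|y\|_2,\ \sqrt{d/k}\,\|y\|_\infty\big)\qquad(y\in\mathbb R^d);\tag{16}$$
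see [11] and [6, Theorems 9.2 and 11.21]. We claim that on this event
$$\kappa_s(\Phi)\asymp\sqrt{\frac d{k+s}}\qquad(0\le s<d).$$
So the factor $\sqrt{d/k}$ lost by plain $\ell_1$ minimisation becomes bounded exactly when $s+k$ is proportional to $d$.

For the lower bound, let $\dim E\le s$. Some coordinate vector $\mathbf e_i$ has $\|P_E\mathbf e_i\|_2\le\sqrt{s/d}$. Suppose that $\mathbf e_i=f+y$ with $f\in E$ and $\|y\|_\Phi=D$. The $i$-th coordinate gives
$$1\le(1+D)\sqrt{s/d}+D\sqrt{k/d}.$$
Hence $2\mathbf w_s\ge1+\mathbf w_s\ge\sqrt d/(\sqrt s+\sqrt k)$.

For $s\le C_1k$ the upper bound follows from (16). For larger $s$, put $r=\lceil s/(C_1k)\rceil$. If $C_1$ is large, then with positive probability a normalised Gaussian $s\times d$ matrix $A$ has $\delta_{2r}(A)\le1/5$ and $\|A\|\le C\sqrt{d/s}$. Let $E$ be its row space.

By duality, it suffices to bound $\|\xi\|_2$ for $\xi\in\ker A$ in the unit ball of the norm dual to $\|\cdot\|_\Phi$. By (16), $\xi=\xi_1+\xi_2$ with $\|\xi_1\|_2\le C$ and $\|\xi_2\|_1\le C\sqrt{d/k}$. Applying (6) to $A$ gives
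$$\|\xi_2\|_2\le C\big(\|A\xi_1\|_2+r^{-1/2}\|\xi_2\|_1\big)\le C\sqrt{d/s}.$$
The claim now follows from (4).

**Sharpness of the assumptions.** We need a lemma about polytopes with few vertices. Given unit vectors $u_1,\dots,u_m\in E$, put
$$T_\gamma=\{f\in\mathbb S(E):\ |\langle f,u_i\rangle|\le\gamma\text{ for all }i\}.$$

**Lemma 3.1.** *For $0<\gamma<1$ and $R\ge1$ there are $\nu\in(0,\gamma]$ and $H$ with the following property. Suppose that $|\langle u_i,u_j\rangle|\le\nu$ for $i\ne j$. Let $\Psi$ have $s$ columns, all in $E$, and let $Q$ be their absolute convex hull. If $Q\cap RT_\gamma=\emptyset$ and $m>H(s+1)$, then there are $i$ and $\xi\in E$ with*
$$\|\xi-u_i\|_2\le\gamma,\qquad\|\Psi^*\xi\|_\infty\le\gamma.$$

*Proof.* Choose an integer $r\ge1$ with $4r^2\gamma^{-2}\exp(-r\gamma^2/2)<1$. Put $D=2^rR$, $H=2D^2/\gamma^2$ and $\nu=1/H$.

Suppose that $\|y\|_2\le D$ and that $|\langle y,u_i\rangle|>\gamma$ for $q$ indices. Pairing $y$ with the signed sum of these $u_i$ gives $q^2\gamma^2\le\|y\|_2^2(q+q^2\nu)$. Therefore
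$$q\le2\|y\|_2^2/\gamma^2.\tag{17}$$
Let $W\subset E$ have dimension at most $r$. Applying (17) to an orthonormal basis of $W$ multiplied by $\sqrt r$, we see that at most $2r^2/\gamma^2\le H$ indices satisfy $\|P_Wu_i\|_2>\gamma$. If $\dim W=r$, each of them excludes from $T_\gamma$ a subset of $\mathbb S(W)$ of measure at most $2\exp(-r\gamma^2/2)$. So every $r$-dimensional subspace of $E$ meets $T_\gamma$.

Now select columns $\psi_1,\psi_2,\dots$ of $\Psi$, each furthest from the span of its predecessors, for as long as this distance $\rho_j$ exceeds $D$. Suppose that $r$ columns are selected, and let $g_1,\dots,g_r$ be their Gram–Schmidt orthonormalisation. The number $|\langle\psi_l,g_j\rangle|$ is zero for $l<j$, equal to $\rho_j$ for $l=j$, and at most $\rho_j$ for $l>j$. A unit vector $f=\sum_{l\le r}a_l\psi_l$ therefore satisfies
$$|a_j|\le1/D+\sum_{l>j}|a_l|.$$
It follows that $\sum|a_l|\le2^r/D=1/R$, so $Rf\in Q$. We may take $f\in T_\gamma$, which is a contradiction.

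Thus all columns lie within $D$ of a subspace $W\subset E$ of dimension less than $r$. Discard the indices with $\|P_Wu_i\|_2>\gamma$. For each column $\psi$, discard also those with $|\langle P_{W^\perp}\psi,u_i\rangle|>\gamma$. By (17), at most $H(s+1)$ indices are discarded. For a remaining index take $\xi=P_{W^\perp}u_i$. □

**Theorem 3.2.** *Let $\kappa\ge1$.*

*(a) For every $k\ge1$ and $\epsilon>0$ there is $c=c(k,\epsilon,\kappa)>0$ such that the following holds for all large $n$. There are a matrix $\Phi$, with unit columns and coherence at most $(1+\epsilon)/(4k-1)$, and an $n$-dimensional subspace $E$, such that every $\Psi$ with at most $\exp(cn)$ columns, all in $E$, satisfies*
$$\|\Delta_\Psi(\Phi x+e)-x\|_2>\kappa\|e\|_2\quad\text{for some }x\in\Sigma_k,\ e\in E.\tag{18}$$
*This matrix has $\delta+3\theta\le1+\epsilon$.*

*(b) For $k=1$ the same conclusion holds with $d=n$, $E=\mathbb R^d$ and a matrix with unit columns and coherence at most $0.95$. This matrix has $\delta+\theta\le0.95$.*

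*Proof.* Each construction will specify $\tau\in(0,1/2)$ and an integer $p$, depending only on $k$ and $\epsilon$. We then choose $h>0$ with
$$h\le10^{-3},\qquad h^2\le\frac1{4k-1},\qquad4h\kappa<\frac\tau{\sqrt k},\qquad h\kappa<\frac1{2\sqrt p}.$$
Next we choose $0<\gamma\le h/8$, put $R=2/\tau$, and take $\nu$ and $H$ from Lemma 3.1.

Let $m=\lfloor\exp(2cn)\rfloor$. For small $c$ and large $n$, a random choice gives $m$ three-dimensional subspaces $V_i$ of $E=\mathbb R^n$ such that unit vectors from different subspaces have inner product at most $\nu$ in absolute value. Fix unit vectors $u_i\in V_i$. We shall construct $\Phi$ with the following two properties.

(A) For each $f\in T_\gamma$ there are $x\in\Sigma_k$, $z\in\mathbb R^N$ and $a\in[0,2]$ with $\|x\|_1=1$ and $\|z\|_1\le1-2\tau$, such that $e=\Phi z+af-\Phi x$ lies in $E$ and $\|e\|_2\le4h$.

(B) For each $i$ there is a set $J_i$ of $p$ columns with average $hu_i$. These columns satisfy $\langle\phi_j,u_i\rangle=h$, and all others satisfy $|\langle\phi_j,u_i\rangle|\le h/8$.

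We first show that (A) and (B) imply (18). Suppose that $Rf\in Q$ for some $f\in T_\gamma$, and take $x$ and $e$ from (A). The minimum in (2) is at most $1-2\tau+2/R=1-\tau$. So $\|\hat x\|_1\le1-\tau$, and therefore $\|\hat x-x\|_2\ge\tau/\sqrt k>\kappa\|e\|_2$.

Otherwise, for large $n$, Lemma 3.1 provides $i$ and $\xi$. Take $x=0$ and $e=hu_i$. By (B), $\|\hat x\|_1+\|\hat w\|_1\le1$. Pairing $e=\Phi\hat x+\Psi\hat w$ with $\xi$ gives
$$\tfrac78h\le\langle\xi,e\rangle\le\tfrac h8+\gamma+h\|\hat x_{J_i}\|_1.$$
Hence $\|\hat x_{J_i}\|_1\ge1/2$ and $\|\hat x\|_2\ge1/(2\sqrt p)>\kappa\|e\|_2$.

*Construction for (a).* Put $\mu_0=1/(4k-1)$ and $p=4k$. Choose $\lambda<\lambda'$ in $(0,1)$, both close to $\sqrt{1-\mu_0}$, and define $\tau$ by $\lambda/\lambda'=1-2\tau$. Set $\lambda_j=\lambda$ for $j\le k$ and $\lambda_j=\lambda'$ for $k<j\le2k$.

The columns come in blocks. Each block uses unit vectors $q_j$ forming a regular simplex with sum zero. They lie in a new summand of $\mathbb R^d$, orthogonal to $E$ and to the summands of the other blocks. For each $g$ in a finite $h$-net of $T_\gamma$, take the block
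$$\sqrt{1-\lambda_j^2}\,g+\lambda_jq_j\qquad(j=1,\dots,2k).$$
For each $i\le m$, take the block $J_i$ consisting of
$$hu_i+\sqrt{1-h^2}\,q_j\qquad(j=1,\dots,4k).$$

As $\lambda,\lambda'\to\sqrt{1-\mu_0}$, the inner products within a block of the first kind tend to $\mu_0-(1-\mu_0)/(2k-1)=-\mu_0$. Within a block of the second kind they equal $h^2-(1-h^2)\mu_0\in[-\mu_0,\mu_0]$. Between blocks they are at most $\max(h^2,1-\lambda^2)$ in absolute value. So the coherence is at most $(1+\epsilon)\mu_0$ for suitable $\lambda,\lambda'$.

Property (B) is immediate. For (A), choose $g$ in the net with $\|f-g\|_2\le h$. Let $x$ equal $1/k$ on the first half of its block, and let $z$ equal $-\lambda/(\lambda'k)$ on the second half. The simplex terms cancel in $\Phi x-\Phi z$, leaving $ag$ with $0\le a\le2$. Thus $e=a(f-g)$, as required.

*Construction for (b).* Put $\tau=1/4$ and $p=3$. Choose $l_0$ with $3^{-l_0}\le h$. Put $\gamma_l=(2/h)^l\gamma$, and fix $\gamma$ by requiring $\gamma_{l_0}=h/8$. In $V_i\cap u_i^\perp$ take unit vectors $q_{i1},q_{i2},q_{i3}$ with sum zero. They belong to $T_\gamma$.

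Starting from the vectors $\pm q_{ij}$, construct sets $\mathcal N_0\subset\dots\subset\mathcal N_{l_0}$, where $\mathcal N_l$ is a maximal symmetric $1/3$-separated subset of $T_{\gamma_l}$. By maximality, $\mathcal N_l$ is a $1/3$-net of $T_{\gamma_l}$. As columns take one vector from each antipodal pair in $\mathcal N_{l_0}$, including all the $q_{ij}$. Then replace each $q_{ij}$ by $hu_i+\sqrt{1-h^2}\,q_{ij}$. This moves each column by at most $2h$, so the coherence is at most $17/18+4h<0.95$. Property (B) holds by construction.

For (A), start with $r_0=f\in T_\gamma$. While $\|r_l\|_2>h$, choose $g_l\in\mathcal N_l$ within $1/3$ of $r_l/\|r_l\|_2$, and put $r_{l+1}=r_l-\|r_l\|_2g_l$. By induction, $\|r_{l+1}\|_2\le3^{-l-1}$ and $|\langle r_{l+1},u_i\rangle|\le2\gamma_l$ for all $i$. So whenever the process continues, the next normalised residual lies in $T_{\gamma_{l+1}}$. After at most $l_0$ steps we obtain
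$$f=g_0+\sum_{l\ge1}a_lg_l+r,\qquad\sum_{l\ge1}|a_l|\le\tfrac12,\qquad\|r\|_2\le h.$$
Let $x$ be the signed coordinate vector corresponding to $g_0$. Let $z$ be the coefficient vector of $-\sum_{l\ge1}a_lg_l$, and let $a=1$. Allowing for the displacement of the columns, $\|e\|_2\le h+\frac32\cdot2h=4h$. □

The exponential order in (b) is correct. Suppose that $\delta+\theta\le1-\epsilon$. Take a $1/2$-net of the unit sphere with at most $5^d$ points, and multiply it by $\epsilon/(4\sqrt k)$ to form $\Psi$. Then $\|\Psi w\|_2\le\epsilon\|w\|_1/(4\sqrt k)$, and every $f$ equals $\Psi w_0$ with $\|w_0\|_1\le8\sqrt k\|f\|_2/\epsilon$. The proof of Proposition 2.2 now gives (8) with $E=\mathbb R^d$.

**Geometric remarks.** The widths $\mathbf d_s$ considered in [17] are those of $\Phi(B_1^N)$ in the Euclidean norm. Since $\mathbf d_{d-1}$ is the inradius of this polytope, $\mathbf w_0=\max(1,1/(\sqrt k\,\mathbf d_{d-1}))$. Theorem 2.6 extends the criterion of [17, Proposition 3.1(2)] to all $s$, with the roles of the two norms exchanged.

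Our columns have length of order $\sqrt{s/k}$, so $[\Phi,\Psi]$ is usually not a restricted isometry. This is what makes a small number of them possible. Suppose that all columns of $A=[\Phi,\Psi]$ have length at most $2$, and that $\|y\|_A\le\kappa\|y\|_2$ for all $y$, as in the scheme of [17]. Then every unit vector has inner product at least $1/(\kappa\sqrt k)$ in absolute value with some column. The bound on the measure of spherical caps forces
$$N+s\ge\tfrac12\exp\big(d/(8\kappa^2k)\big).$$

Finally we note the limits of these results. The lower bound in (4) needs the $\ell_1$ part of the error, as $\Phi=I$ shows; Theorem 3.2 does not. We give no efficient method for finding an optimal subspace in (3). Theorem 3.2(a) determines the threshold when the columns must lie in a prescribed subspace. When they may be placed freely, Theorem 3.2(b) shows that $\delta+\theta<1$ is insufficient for (4), but we do not know the exact threshold.

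## References

[1] A. Belloni, V. Chernozhukov, L. Wang, *Square-root lasso: pivotal recovery of sparse signals via conic programming*, Biometrika 98 (2011) 791–806.

[2] S. Brugiapaglia, B. Adcock, *Robustness to unknown error in sparse regularization*, arXiv:1705.10299.

[3] T. T. Cai, A. Zhang, *Compressed sensing and affine rank minimization under restricted isometry*, IEEE Trans. Signal Process. 61 (2013) 3279–3290.

[4] T. T. Cai, A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inform. Theory 60 (2014) 122–132.

[5] S. Chatterjee, **Superconcentration and Related Topics**, Springer, 2014.

[6] S. Foucart, H. Rauhut, **A Mathematical Introduction to Compressive Sensing**, Birkhäuser, 2013.

[7] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

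[8] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977) 334–351.

[9] F. Krahmer, C. Kümmerle, H. Rauhut, *A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing*, arXiv:1806.04261.

[10] J. Laska, M. Davenport, R. Baraniuk, *Exact signal recovery from sparsely corrupted measurements through the pursuit of justice*, Proc. Asilomar Conf. on Signals, Systems and Computers, 2009.

[11] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. 195 (2005) 491–523.

[12] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka, *Imaging with highly incomplete and corrupted data*, arXiv:1908.01479.

[13] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka, *The Noise Collector for sparse recovery in high dimensions*, arXiv:1908.04412.

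[14] E. Nelson, *The free Markoff field*, J. Funct. Anal. 12 (1973) 211–227.

[15] H. B. Petersen, P. Jung, *Robust instance-optimal recovery of sparse signals at unknown noise levels*, arXiv:2008.08385.

[16] P. Wojtaszczyk, *Stability of $\ell_1$-minimization in compressed sensing*, Proc. SPARS09, St. Malo, 2009.

[17] P. Wojtaszczyk, *$\ell_1$ minimisation with noisy data*, SIAM J. Numer. Anal. 50 (2012) 458–467.
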